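# A Necessary and Sufficient Condition for Uniform Consistency of $L^1$-bounded Delta-sequence Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Nolan and Marron proved that the random error of a delta-sequence density estimator vanishes almost surely, uniformly in location and smoothing parameter, if the delta functions are bounded in $L^1(P)$, have height $o(n/\log n)$, and have polynomial covering or bracketing numbers. We replace the last assumption by one that is necessary as well as sufficient: the level sets of the delta functions must have short approximate descriptions on the sample. For convergence in mean the criterion requires only the $L^1$ bound and measurability. Every family that satisfies it is, up to a negligible remainder, a family of signed mixtures of histogram cells, and the cells can be chosen among its own level sets.

## 1. Introduction

Kernel, histogram and series estimators of a density are all sample averages of a function indexed by a location and a smoothing parameter (Földes and Révész, 1974; Walter and Blum, 1979). When the data choose the parameter, the random error has to be controlled for all parameters and locations at once. Theorem 1 of Nolan and Marron (1989) does this for families with polynomial covering or bracketing numbers.

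Later work obtained rates under assumptions of the same kind; see Giné and Guillou (2002), Einmahl and Mason (2005), and Mason and Swanepoel (2011). Portier (2026) gives explicit relative bounds for VC-subgraph classes. Baraud (2016) treats classes whose level sets have bounded VC dimension, and Giné and Koltchinskii (2006) allow faster growth of entropy. These assumptions on the size of the family are sufficient conditions only.

For a fixed class of functions, necessary and sufficient conditions were found by Vapnik and Chervonenkis (1981), Giné and Zinn (1984), and Talagrand (1987). They do not cover delta sequences, whose heights grow with the sample size. The closest general results are the decomposition theorems of Bednorz and Latała (2014) and Bednorz and Martynek (2022); see also Talagrand (2021). These determine the order of the expected supremum of any empirical process, and so give an abstract criterion for convergence. That criterion asks for a splitting of the class into two auxiliary classes, one controlled by generic chaining and the other by absolute values.

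This paper gives an exact criterion, for families bounded in $L^1(P)$, that involves neither a splitting nor chaining. Each level set is charged for the cost of describing it approximately on the sample, and the cost is integrated over levels. The random error vanishes uniformly if and only if this integral does. The same condition is equivalent to a stronger conclusion, uniform convergence in Wasserstein distance, and to a representation by mixtures of histogram cells. If each delta function carries its mass at heights comparable with the reciprocal of its smoothing parameter, the criterion reduces to a condition on covering numbers. We do not treat the bias, and we do not improve the known rates for polynomial classes.

At a single height, the necessity of an entropy bound is a form of Sudakov minoration. The difficulty is to add the bounds over an unbounded number of heights. We hide the level sets one after another in slightly biased random signs, and recover each by a rule that uses fresh noise in place of the levels not yet hidden. The errors then telescope. The decomposition theorems are not used.

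Several ingredients are borrowed. The use of fresh noise is the random playout of online learning (Rakhlin, Shamir and Sridharan, 2012), and the slicing of functions is Talagrand's chopping device (see Bednorz and Latała, 2014). A related telescoping appears in van Handel (2018), and an information-theoretic view of suprema in Liu (2025). The cost is modelled on the index of resolvability of Barron and Cover (1991).

Section 2 fixes notation and Sect. 3 states the results. Section 4 recovers the theorem of Nolan and Marron and gives explicit conditions for kernels. The main proof is in Sect. 5.

## 2. Delta-sequence Estimators and Their Level Sets

The observations $\xi_1,\xi_2,\ldots$ are independent, with law $P$ and density $p$ on $\mathbf R^d$. Write $P_n$ for the empirical measure and $Qf$ for $\int f\,dQ$. A family of functions $\delta_{\lambda,x}$ defines an estimator and its mean,
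$$\hat p_\lambda(x)=P_n\delta_{\lambda,x},\qquad p_\lambda(x)=P\delta_{\lambda,x}.$$

(2.1) Kernel estimators. Here $\delta_{\lambda,x}(y)=\lambda^{-1}K((x-y)/\lambda^{1/d})$. The family is bounded in $L^1(P)$ if $p$ is bounded and $K$ is integrable.

(2.2) Histogram estimators. Here $\delta_{\lambda,x}=\lambda^{-1}1_A$, where $A$ is the cell of volume $\lambda$ containing $x$. Smoothed histograms use convex combinations of these functions.

(2.3) Series estimators. For bounded $p$, the $L^1$ bound holds when the Lebesgue constants are bounded, as for Fejér means. It fails in general for the Dirichlet kernel, which is outside our scope.

(2.4) Automatic and location-adaptive estimators. These substitute a random $\hat\lambda(x)\in[\alpha_n,\beta_n]$ for $\lambda$. A bound that is uniform in $\lambda$ and $x$ applies to every such rule.

The *level sets* of a function $\delta$ are $\delta^u=\{\delta>u\}$ for $u>0$ and $\delta^u=\{\delta<u\}$ for $u<0$. For any function $g$ and probability measure $Q$,
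$$\delta=\int \operatorname{sgn}(u)\,1_{\delta^u}\,du,\qquad \int Q(\delta^u\triangle g^u)\,du=Q|\delta-g|. \tag{2.5}$$

## 3. Statement of Results

Let $\Delta_n=\{\delta_{\lambda,x}:\alpha_n\le\lambda\le\beta_n,\ x\in\mathbf R^d\}$. Nothing in this section depends on the nature of the index $x$, and the family may change with $n$. For measurability, assume that every member of $\Delta_n$ is the limit, pointwise and in $L^1(P)$, of a sequence from a fixed countable subclass. Outer expectations are understood where needed.

The hypotheses of Nolan and Marron are that $p$ is bounded and that, for constants $B$ and $H$,

(i) $n\alpha_n/\log n\to\infty$;

(ii) $P|\delta_{\lambda,x}|\le B$;

(iii) $|\delta_{\lambda,x}|\le H/\lambda$;

(iv) the $L^1(P)$ bracketing numbers of $\{\lambda\delta_{\lambda,x}\}$, or its $L^1(P_n)$ covering numbers, are bounded by a fixed polynomial in the reciprocal of the radius.

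Their conclusion is that $Z_n\to0$ almost surely, where
$$Z_n=\sup_{\Delta_n}|\hat p_\lambda(x)-p_\lambda(x)|.$$
We also consider the larger quantity
$$W_n=\sup_{\Delta_n}\int|P_n(\delta^u)-P(\delta^u)|\,du=\sup_{\Delta_n}\sup_\phi|(P_n-P)\phi(\delta)|,$$
where $\phi$ runs over the 1-Lipschitz functions with $\phi(0)=0$. This is the largest Wasserstein distance between the laws of $\delta$ under $P_n$ and under $P$.

A *code* is a countable collection of Borel sets, called words, with weights $w(A)$. The empty set is a word of weight $0$. The other words have $w(A)\ge1$ and satisfy $\sum_{A\ne\emptyset} e^{-w(A)}\le1$. Define
$$L_n=\inf_{\text{codes}}\ \sup_{\delta\in\Delta_n}\int\min_A\Big\{P_n(\delta^u\triangle A)+\frac{w(A)}n\Big\}\,du. \tag{3.1}$$
The code may depend on the sample, and only the traces of its words on the sample matter. By (2.5), the integral is a 1-Lipschitz function of $\delta$ in $L^1(P_n)$.

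**(1) Theorem.** *Assume* (ii). *The following statements are equivalent.*

(a) $\mathbf EZ_n\to0$.

(b) $\mathbf EW_n\to0$.

(c) $\mathbf EL_n\to0$.

(d) *There are nonrandom finite collections $\mathcal A_n$ of level sets of members of $\Delta_n$ with*
$$\sum_{A\in\mathcal A_n}e^{-\theta nP(A)}\to0\quad\textit{for every }\theta>0, \tag{3.2}$$
*and nonrandom functions $g_\delta=\sum_{A\in\mathcal A_n}a_\delta(A)1_A/P(A)$ with $\sum_A|a_\delta(A)|\le B+1$, such that*
$$\mathbf E\sup_{\Delta_n}P_n|\delta-g_\delta|\to0.$$

*For every $n$, with $z_n=\mathbf EZ_n+B/\sqrt n$ and a universal constant $C$,*
$$\mathbf EZ_n\le \mathbf EW_n\le C\big(\mathbf EL_n+\sqrt{B\,\mathbf EL_n}\big),\qquad \mathbf EL_n\le C\big(z_n+\sqrt{Bz_n}\big). \tag{3.3}$$

*If* (i) *and* (iii) *also hold, then* (a)–(d) *are equivalent to each of the following: $Z_n\to0$ almost surely; $W_n\to0$ almost surely; $L_n\to0$ in probability.*

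Thus "$L_n\to0$ in probability" is the weakest condition that can take the place of (iv). Condition (3.2) is what a union bound requires of the cells of a histogram. Statement (d) therefore says that this union bound, followed by mixing and a negligible perturbation, accounts for every case of convergence under (ii). Statement (b) shows that convergence survives clipping, soft thresholding, or any other 1-Lipschitz reshaping of the delta functions, even one chosen from the data.

For many families the criterion can be expressed through covering numbers. Put $\lambda_j=2^j\alpha_n$, and call $\{\delta_{\lambda,x}\in\Delta_n:\lambda_j\le\lambda<2\lambda_j\}$ the $j$th block. Let $N_{n,j}(\varepsilon)\ge1$ be the least number of $L^1(P_n)$ balls of radius $\varepsilon$ that cover it.

**(2) Corollary.** *Assume* (i)–(iii). *Then $Z_n\to0$ almost surely if*
$$\sup_{j\ge0}\frac{\log N_{n,j}(\varepsilon)}{n\lambda_j}\to0\quad\textit{in probability, for every }\varepsilon>0. \tag{3.4}$$
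*Condition* (3.4) *is also necessary, provided that*
$$\lim_{\gamma\to0}\ \sup_n\sup_{\Delta_n}P\min(|\delta_{\lambda,x}|,\gamma/\lambda)=0. \tag{3.5}$$

For bounded $p$, (3.5) holds for ordinary histograms and for every integrable kernel. In the kernel case the supremum is at most $\|p\|_\infty\int\min(|K|,\gamma)$.

## 4. Examples

### *4.1. Covering and Bracketing Numbers*

Assume (i)–(iii). Suppose each member of the $j$th block lies within $\varepsilon$, in $L^1(P_n)$, of a positive multiple of one of $N_j$ functions. The level sets of one function have at most $n$ nonempty traces on the sample. Take one word for each trace, with weight $\log(nN_j)+j+1$, and use the empty word when $|u|\ge H/\lambda_j$. By (2.5),
$$L_n\le\varepsilon+\sup_{j\ge0}\frac{2H}{n\lambda_j}\big(\log(nN_j)+j+1\big). \tag{4.1}$$
Together with (i) and Theorem 1, this proves the first part of Corollary 2.

It also recovers the theorem of Nolan and Marron. Under the covering form of (iv), a net of radius $\varepsilon\alpha_n$ for $\{\lambda\delta_{\lambda,x}\}$ serves for all blocks, and $\log N_j=O(\log n)$. Under the bracketing form, take brackets of $L^1(P)$ width $\varepsilon\alpha_n/2$ with values in $[-H,H]$. There are polynomially many in $n$. By (i) and Bernstein's inequality, their $L^1(P_n)$ widths are all at most $\varepsilon\alpha_n$ with probability tending to one, so (4.1) applies again.

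For the second part of Corollary 2, suppose that $Z_n\to0$ almost surely. Then $W_n$ and $L_n$ tend to zero in probability. Fix $\varepsilon$, and use (3.5) to choose $\gamma$ so that $P\min(|\delta|,\gamma/\lambda_j)\le\varepsilon$ on the $j$th block, for all $j$ and $n$.

Starting from $\pm\gamma/\lambda_j$, cover the levels $\gamma/\lambda_j\le|u|\le H/\lambda_j$ by adjacent intervals $I$ of length $\ell_I=\varepsilon\operatorname{dist}(0,I)$. Their number $m$ depends only on $\varepsilon,\gamma,H$. Take a code for which the supremum in (3.1) is at most $\Lambda=L_n+1/n$.

Given $\delta$ in the block, choose in each $I$ a level at which the integrand in (3.1) is at most its average over $I$. Let $A_I$ be the best word at that level, and put $g=\sum_I\pm\ell_I1_{A_I}$, using the sign of $I$. Replacing all levels in $I$ by the chosen one affects $\delta(y)$ only when $\delta(y)\in I$, and then by at most $\varepsilon|\delta(y)|$. Hence
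$$P_n|\delta-g|\le P_n\min(|\delta|,\gamma/\lambda_j)+\varepsilon P_n|\delta|+\Lambda\le\varepsilon+W_n+\varepsilon(B+W_n)+\Lambda.$$
Each $A_I$ has weight at most $h=n\lambda_j\Lambda/(\varepsilon\gamma)$, and there are at most $2e^h$ such words. So, with probability tending to one,
$$\sup_j\frac{\log N_{n,j}((B+2)\varepsilon)}{n\lambda_j}\le m\Big(\frac{\log2}{n\alpha_n}+\frac{\Lambda}{\varepsilon\gamma}\Big).$$
This proves (3.4).

### *4.2. Kernels with Many Oscillations*

Consider a radial kernel $K(z)=k(|z|)$ with $k$ continuous. Let $\kappa(v)$ be the number of solutions of $k(r)=v$. Bounded variation, the assumption used by Nolan and Marron, means that $\int\kappa<\infty$. Theorem 1 allows $\kappa$ to be replaced by its logarithm, as in the condition of Garsia and Sawyer (1964) for Fourier series. No integrable decreasing majorant is required.

**(3) Proposition.** *Let $p$ be bounded, and let $K$ be continuous, radial and integrable, with $|K|\le1$. Then $Z_n\to0$ almost surely if*
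$$\frac1{n\alpha_n}\Big(\log n+\int_{1/n\le|v|\le1}\log(1+\kappa(v))\,dv\Big)\to0. \tag{4.2}$$
*In particular,* (i) *suffices when $\log(1+\kappa(v))$ is bounded by a multiple of $1/|v|$.*

*Proof.* For $1\le j<n$, choose $v_j\in(j/n,(j+1)/n)$ at which $\log(1+\kappa)$ is at most its average over that interval. Choose $v_{-j}$ likewise in the reflected interval. The kernel
$$\tilde K=\frac1n\sum_{j=1}^{n-1}\big(1\{K>v_j\}-1\{K<v_{-j}\}\big)$$
is within $2/n$ of $K$. Each level set of the corresponding delta function comes from one $v_j$, and each $v_j$ accounts for an interval of levels of length $1/(n\lambda)$.

The trace of this level set is determined by the signs of $|x-\xi_i|^2-r^2\lambda^{2/d}$, where $i\le n$ and $k(r)=v_j$. These are $n\kappa(v_j)$ affine functions of $(x,|x|^2,\lambda^{2/d})\in\mathbf R^{d+2}$. Counting faces of a hyperplane arrangement gives at most $T_j=(C_dn(1+\kappa(v_j)))^{d+2}$ traces. Give each the weight $\log(2nT_j)$. Then
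$$L_n\le\frac2{n\alpha_n}+\frac1{n^2\alpha_n}\sum_{0<|j|<n}\log(2nT_j),$$
which tends to zero by (4.2). ∎

### *4.3. Kernels with an Integrable Majorant*

If the tails of $K$ are controlled and the error is measured by an essential supremum, the admissible kernels can be identified exactly by a direct argument. Sufficiency of almost everywhere continuity goes back to Bertrand-Retali (1978) and Devroye and Wagner (1980). The link between translates and Riemann measurability, which underlies the converse, is due to Talagrand (1982).

Let $K^*(z)$ and $K_*(z)$ be the essential upper and lower limits of $K$ at $z$.

**(4) Proposition.** *Let $p$ be bounded, and let $K$ be a Borel function with $\sum_{z\in\mathbf Z^d}\sup_{z+[0,1)^d}|K|<\infty$. If* (i) *holds and $\alpha_n\to0$, then almost surely*
$$\sup_{\alpha_n\le\lambda\le\beta_n}\operatorname*{ess\,sup}_x|\hat p_\lambda(x)-p_\lambda(x)|\to\|p\|_\infty\max\Big\{\int(K^*-K),\int(K-K_*)\Big\}.$$
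*The limit is zero if and only if $K$ agrees almost everywhere with an almost everywhere continuous function.*

*Proof.* We treat $\hat p_\lambda-p_\lambda$; the other sign follows by using $-K$.

On each dyadic cube of side $2^{-m}$, let $K_m$ equal the essential supremum of $K$ over that cube. Then $K\le K_m$ almost everywhere, and $\int K_m\to\int K^*$ by dominated convergence. The kernel $K_m$ is an absolutely summable combination of translates of the indicator of one cube. Cubes satisfy (iv), so the random error for $K_m$ vanishes uniformly. The upper limit is therefore at most $\|p\|_\infty\int(K_m-K)$ for every $m$.

For the lower bound, write $|\cdot|$ for Lebesgue measure, and call a set *thick* if it meets every ball about $0$ in positive measure. For a Borel set $E$, let $E'$ be the set of $z$ for which $E-z$ is thick. We claim that if $T$ is thick, then $T\cap(E-z)$ is thick for almost every $z\in E'$.

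Otherwise there are a ball about $0$, whose intersection with $T$ we call $T_0$, and a set $N\subset E'$ with $0<|N|<\infty$, such that $|T_0\cap(E-z)|=0$ for $z\in N$. By Fubini's theorem the continuous function $f=1_N*1_{T_0}$ vanishes almost everywhere on $E$. It therefore vanishes on $E'$, which contains $N$. But
$$\int_Nf=\int_{T_0}|N\cap(N-v)|\,dv>0,$$
because the integrand is positive near $0$. This proves the claim.

Apply the claim successively to sets $E_i=\{K>q_i\}$ with $q_i$ rational, noting that $K^*(z)>q_i$ implies $z\in E_i'$. It follows that, for almost every $(z_1,\ldots,z_n)$, the essential upper limit of $\sum_iK(z_i+v)$ as $v\to0$ is at least $\sum_iK^*(z_i)$.

Fix a Lebesgue point $x$ of $p$. The variables $z_i=(x-\xi_i)/\alpha_n^{1/d}$ have a joint density, and $p_{\alpha_n}$ is continuous. Hence, almost surely,
$$\operatorname{ess\,sup}(\hat p_{\alpha_n}-p_{\alpha_n})\ge\frac1{n\alpha_n}\sum_iK^*(z_i)-p_{\alpha_n}(x).$$
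By Bernstein's inequality and (i), the right side tends almost surely to $p(x)\int(K^*-K)$. Now let $p(x)$ approach $\|p\|_\infty$ along a sequence of Lebesgue points.

Finally, $K_*\le K\le K^*$ almost everywhere, and $K^*$ is continuous wherever $K^*=K_*$. Conversely, if $K$ has an almost everywhere continuous version, the two envelopes agree at its continuity points. This gives the last assertion. ∎

### *4.4. Smoothed Histograms*

Without (3.5), the covering condition is no longer necessary. Let $P$ be uniform on $[0,1]$, and divide the interval into $\lceil n^{3/4}\rceil$ cells of length $\lambda=\alpha_n$. Let $\Delta_n$ consist of all probability densities that are constant on cells and supported on $\lceil\sqrt n\rceil$ adjacent cells. This describes a histogram smoothed with arbitrary local weights.

Conditions (i)–(iii) hold. Each member is a mixture of normalized cell indicators, so (d) holds with no remainder, and $Z_n\to0$ almost surely. However, the $L^1(P_n)$ distance is asymptotic to the $\ell^1$ distance between weight vectors. For small $\varepsilon$, $\log N_{n,0}(\varepsilon)$ is therefore at least of order $\sqrt n$, whereas $n\alpha_n\sim n^{1/4}$.

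## 5. Proof of Theorem 1

Let $\sigma_1,\sigma_2,\ldots$ be independent fair signs, independent of the sample, and put $P_n^\sigma f=n^{-1}\sum_i\sigma_if(\xi_i)$. With $F=\sup_{\Delta_n}|\delta|$, define
$$R_n=\mathbf E_\sigma\sup_{\Delta_n}|P_n^\sigma\delta|,\qquad W_n^\sigma=\sup_{\Delta_n}\int|P_n^\sigma(\delta^u)|\,du,$$
$$B_n=\sup_{\Delta_n}P_n|\delta|,\qquad M_n=\max_{i\le n}F(\xi_i).$$

We use two standard tools (Ledoux and Talagrand, 1991, Chaps. 4 and 6). The symmetrization inequalities state that
$$\mathbf E\sup|(P_n-P)f|\le2\mathbf E\sup|P_n^\sigma f|,\qquad \mathbf E\sup|P_n^\sigma(f-Pf)|\le2\mathbf E\sup|(P_n-P)f|.$$
The contraction principle states that, for bounded $T\subset\mathbf R^n$ and 1-Lipschitz $\phi_i$ vanishing at $0$,
$$\mathbf E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le\mathbf E\sup_{t\in T}\sum_i\sigma_it_i.$$
With absolute values around both sums, it holds with a factor $2$ on the right. These give
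$$\mathbf EW_n\le2\mathbf EW_n^\sigma,\qquad \mathbf ER_n\le2z_n,\qquad \mathbf EB_n\le B+4\mathbf ER_n. \tag{5.1}$$
We also have
$$R_n\le\mathbf E_\sigma W_n^\sigma\le M_n,\qquad M_n\le n\min(R_n,L_n). \tag{5.2}$$
For the last inequality, note that $\mathbf E|\sum\sigma_it_i|\ge\max|t_i|$, and that the integrand in (3.1) is at least $1/n$ whenever $\delta^u$ contains an observation.

### *5.1. From a Code to a Bound on the Error*

**(5) Lemma.** *For every sample and $0<\varepsilon\le1$,*
$$\mathbf E_\sigma W_n^\sigma\le\tfrac12\varepsilon B_n+5L_n/\varepsilon.$$

*Proof.* We may assume $L_n<\infty$. Write $|A|=nP_n(A)$ and $\sigma(A)=nP_n^\sigma(A)$. For a given code, let
$$V=\sum_A\exp\big(\varepsilon|\sigma(A)|-\tfrac12\varepsilon^2|A|-w(A)\big).$$
Then $\mathbf E_\sigma V\le2\sum_Ae^{-w(A)}\le4$. Each term is at most $V$, so for any set $S$ and word $A$,
$$|\sigma(S)|\le|S\triangle A|+|\sigma(A)|\le\frac\varepsilon2|S|+\frac2\varepsilon\big(|S\triangle A|+w(A)\big)+\frac{\log V}\varepsilon.$$
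Take $S=\delta^u$, minimize over $A$, and integrate over $|u|<M_n$. Taking the supremum over $\delta$, the expectation, and the infimum over codes gives
$$\mathbf E_\sigma W_n^\sigma\le\frac\varepsilon2B_n+\frac{2L_n}\varepsilon+\frac{2M_n\log4}{n\varepsilon}.$$
Now use (5.2). ∎

### *5.2. From a Bound on the Error to a Code*

We first record a standard packing argument that turns a measure into a code. For a nonzero, finitely supported measure $\pi$ of mass at most one on a space with pseudometric $\rho$, put
$$c_\pi(S)=-\log\sum_A\pi(A)e^{-\rho(S,A)}.$$

**(6) Lemma.** *Every subset $\mathcal S$ of the space has a countable subset with weights $w\ge1$ such that $\sum e^{-w}\le1$ and*
$$\min_A\{\rho(S,A)+w(A)\}\le7(c_\pi(S)+1)\quad\textit{for all }S\in\mathcal S.$$

*Proof.* Let $m\ge1$ be an integer. If $c_\pi(S)\le m$, the closed ball of radius $2m$ about $S$ has mass at least $e^{-m}-e^{-2m}\ge e^{-2m}$. A maximal subset of $\{S\in\mathcal S:c_\pi(S)\le m\}$ with mutual distances above $4m$ therefore has at most $e^{2m}$ members. Give them weight $3m$, keeping the smallest weight if a point is selected more than once. Then $\sum e^{-w}\le\sum_me^{-m}<1$. For a given $S$, use $m=\lfloor c_\pi(S)\rfloor+1$. ∎

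The next lemma is the main step.

**(7) Lemma.** *For every sample and $0<\varepsilon\le1$,*
$$L_n\le35\,\varepsilon B_n+160\,R_n/\varepsilon.$$

*Proof.* We may assume that $M=M_n$ is positive and finite. Let $T\subset[-M,M]^n$ be the closure of $\{(\delta(\xi_i))_{i\le n}:\delta\in\Delta_n\}$. Level sets of vectors are subsets of $\{1,\ldots,n\}$, and we use the distance $\rho(S,A)=\#(S\triangle A)$.

*Slices.* Put $u_j=M(1+\varepsilon)^{-j}$ and fix a large $J$. List the $m=2J$ intervals $\pm(u_j,u_{j-1})$, $1\le j\le J$, as $I_1,\ldots,I_m$, in order of nonincreasing length. Their lengths are $\ell_k=\varepsilon\operatorname{dist}(0,I_k)$. Let $\psi_k(z)\in[0,1]$ be the proportion of $I_k$ that lies between $0$ and $z$. Then $\psi_k(0)=0$ and
$$\sum_k\ell_k|\psi_k(z)-\psi_k(z')|\le|z-z'|,\qquad \sum_{k\ge j}\ell_k\le\frac{4\ell_j}\varepsilon,\qquad \sum_k\ell_k1\{z\in I_k\}\le\varepsilon|z|. \tag{5.3}$$
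We apply $\psi_k$ to vectors coordinatewise.

*The measures.* For an array $y$ of signs with rows $y_1,\ldots,y_m\in\{-1,1\}^n$, let $s_k(y)$ be a maximizer over $s\in T$ of
$$\sum_{j\le k}\ell_j\Big(\langle y_j,\psi_j(s)\rangle-\frac\varepsilon2\|\psi_j(s)\|_2^2\Big)+2\sum_{j>k}\ell_j\langle y_j,\psi_j(s)\rangle. \tag{5.4}$$
Let $A_k(y)$ be the set of coordinates at which $\psi_k(s_k(y))>1/2$. Let $\pi_k$ be the law of $A_k(\tau)$, where $\tau$ is an array of independent fair signs. We show that these measures serve for all members of $T$.

*Telescoping.* Fix $t\in T$. Independently of $\tau$, let $Y_{ji}$ be independent signs with means $\varepsilon\psi_j(t_i)$. Let $Y^k$ be the array with rows $Y_1,\ldots,Y_k,\tau_{k+1},\ldots,\tau_m$. Put
$$X_j=Y_j-\varepsilon\psi_j(t),\qquad D_j(s)=\|\psi_j(s)-\psi_j(t)\|_2^2.$$
At $y=Y^k$, the expression (5.4) equals, up to a term free of $s$,
$$G_k(s)=\sum_{j\le k}\ell_j\Big(\langle X_j,\psi_j(s)\rangle-\frac\varepsilon2D_j(s)\Big)+2\sum_{j>k}\ell_j\langle\tau_j,\psi_j(s)\rangle.$$
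Thus $\hat s_k=s_k(Y^k)$ maximizes $G_k$. Writing $\Gamma_k=\mathbf E\max_TG_k$ for $0\le k\le m$, we obtain
$$\Gamma_k+\frac\varepsilon2\ell_k\mathbf ED_k(\hat s_k)\le\mathbf E\max_{s\in T}\Big(G_k(s)+\frac\varepsilon2\ell_kD_k(s)\Big)\le\Gamma_{k-1}. \tag{5.5}$$
To justify the second inequality, observe that the maximum is a convex function of $X_k$. The coordinates of $X_k$ are independent of each other and of the other rows, have mean zero, and lie in $[-2,2]$. Replacing them one at a time by those of $2\tau_k$ cannot decrease the expectation, and it produces $G_{k-1}$.

At one end, $\Gamma_m\ge\mathbf EG_m(t)=0$. At the other, multiply the $i$th column of $\tau$ by $\sigma_i$, which leaves its law unchanged. By (5.3), the maps $z\mapsto\sum_j\ell_j\tau_{ji}\psi_j(z)$ are 1-Lipschitz, so the contraction principle gives $\Gamma_0\le2nR_n$. Summing (5.5) yields
$$\sum_k\ell_k\mathbf ED_k(\hat s_k)\le4nR_n/\varepsilon. \tag{5.6}$$

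*Change of measure.* A sign with mean $a$ has relative entropy at most $a^2$ with respect to a fair sign. The relative entropy $h_k$ of $Y^k$ with respect to $\tau$ is therefore at most $\varepsilon^2\sum_{j\le k}\|\psi_j(t)\|_1$. By (5.3),
$$\sum_k\ell_kh_k\le4\varepsilon\sum_j\ell_j\|\psi_j(t)\|_1\le4\varepsilon nB_n. \tag{5.7}$$

Let $u\in I_k$. If $t_i\notin I_k$, then $\psi_k(t_i)$ is the indicator of $i\in t^u$. Such a coordinate lies in $t^u\triangle A_k(Y^k)$ only if it contributes at least $1/4$ to $D_k(\hat s_k)$. Jensen's inequality gives $-\log\mathbf Ee^{-f(\tau)}\le h_k+\mathbf Ef(Y^k)$ for every $f$. Taking $f(y)=\rho(t^u,A_k(y))$, we get
$$c_{\pi_k}(t^u)\le h_k+4\mathbf ED_k(\hat s_k)+\#\{i:t_i\in I_k\}. \tag{5.8}$$

*The code.* The measure $\pi=\sum_k(\ell_k/2M)\pi_k$ has mass at most one and does not depend on $t$. For $u\in I_k$ we have $\ell_k\ge\varepsilon|u|/2$, and hence
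$$c_\pi(t^u)\le c_{\pi_k}(t^u)+\log\frac{4M}{\varepsilon|u|}.$$
Integrating, and using (5.3) and (5.6)–(5.8), gives
$$\int_{u_J<|u|<M}c_\pi(t^u)\,du\le5\varepsilon nB_n+\frac{16nR_n}\varepsilon+2M\log\frac{4e}\varepsilon.$$
Apply Lemma 6 to the traces of the level sets of $\Delta_n$, and use the empty word for $|u|\le u_J$ and $|u|\ge M$. This gives
$$L_n\le2u_J+7\Big(5\varepsilon B_n+\frac{16R_n}\varepsilon+\frac{2M}n\log\frac{4e^2}\varepsilon\Big).$$
Let $J\to\infty$, and use $M\le nR_n$ and $\log(4e^2/\varepsilon)\le3.4/\varepsilon$. ∎

We can now prove (3.3). If $\mathbf EL_n<\infty$, then $\mathbf EW_n^\sigma<\infty$ by (5.2). Lemma 5, with (5.1) and (5.2), gives
$$\mathbf EW_n^\sigma\le\varepsilon B+10\,\mathbf EL_n/\varepsilon\qquad(0<\varepsilon\le1/4).$$
Lemma 7 and (5.1) give
$$\mathbf EL_n\le35\varepsilon(B+8z_n)+320z_n/\varepsilon\qquad(0<\varepsilon\le1).$$
Optimizing over $\varepsilon$ proves (3.3), and with it the equivalence of (a), (b) and (c).

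### *5.3. Mixtures of Cells*

By Bernstein's inequality, each of $|(P_n-P)(A)|$ and $|P_n^\sigma(A)|$ exceeds $sP(A)$ with probability at most $2\exp(-nP(A)\min(s,s^2)/3)$. Under (3.2), the sum of these bounds over $\mathcal A_n$ tends to zero for each $s>0$. For $s\ge1$ it is at most $2(\sum_Ae^{-nP(A)/3})^s$. Integrating the tail probabilities gives
$$\mathbf E\max_{A\in\mathcal A_n}\frac{|(P_n-P)(A)|+|P_n^\sigma(A)|}{P(A)}\to0. \tag{5.9}$$
If (d) holds, then $\mathbf E\sup|(P_n-P)g_\delta|\to0$ by (5.9). Since $P|\delta-g_\delta|=\mathbf EP_n|\delta-g_\delta|$, statement (a) follows.

Conversely, assume (a) and (c), and take $n$ large.

*Reduction to finitely many sets.* Symmetrization and contraction give
$$\mathbf E\sup_{\delta,\delta'\in\Delta_n}\big|(P_n-P)|\delta-\delta'|\big|\le8\mathbf ER_n.$$
Choose a sample with $M_n<\infty$ on which this supremum is at most $8\mathbf ER_n$. For that sample $\Delta_n$ is totally bounded in $L^1(P_n)$. Hence it contains a finite $L^1(P)$ net of radius $8\mathbf ER_n+1/n$, which we fix from now on.

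Put $U=2\mathbf EM_n$, so that $U/n\le2\mathbf EL_n$. For $v\ge U$ we have $\mathbf P\{M_n>v\}\le1/2$, which implies $\mathbf P\{M_n>v\}\ge\frac n2P\{F>v\}$. Integrating over $v$ gives $P(F-U)_+\le U/n$. Replace each $\delta$ in the net by
$$f=\frac1n\sum_{1\le j\le nU}\big(1\{\delta>j/n\}-1\{\delta<-j/n\}\big).$$
Then $|f|\le\min(|\delta|,U)$ and $|\delta-f|\le1/n+(F-U)_+$.

These functions form a finite class $\mathcal F$, which is an $L^1(P)$ net for $\Delta_n$ of radius $o(1)$. Its index $L_n'$, defined as in (3.1), satisfies $\mathbf EL_n'\le3\mathbf EL_n+1/n$. Its nonempty level sets form a finite collection $\mathcal S$ of level sets of members of $\Delta_n$. Let $\nu_f(S)$ be the Lebesgue measure of $\{u:f^u=S\}$, so that $\nu_f(\mathcal S)\le2U$.

*A nonrandom code.* If $\mathcal S$ is empty, this step is trivial. Otherwise use the distance $\rho(S,A)=\frac n2P(S\triangle A)$. We claim that some probability measure $\pi$ on $\mathcal S$ satisfies
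$$\max_{f\in\mathcal F}\sum_S\nu_f(S)c_\pi(S)\le3n\mathbf EL_n'+3U. \tag{5.10}$$
The function $c_\pi(S)$ is convex and continuous in $\pi$. By the minimax theorem, it suffices to find a suitable $\pi$ for each nonzero convex combination $\nu$ of the $\nu_f$. We take $\pi=\nu/\nu(\mathcal S)$.

Fix a sample and a code. Let $A(S)$ be the best word for $S$ in the sense of (3.1), and put $k(S)=nP_n(S\triangle A(S))$. Group the sets according to the pair $(A(S),k(S))$, and write $[S]$ for the group of $S$. Two sets in this group differ on at most $2k(S)$ observations, so
$$\hat c(S):=-\log\sum_{S'}\pi(S')e^{-nP_n(S\triangle S')}\le2k(S)-\log\pi([S]).$$
Since $\sum_{A}\sum_{k\ge0}e^{-w(A)-k}\le4$, nonnegativity of relative entropy gives
$$-\sum_S\pi(S)\log\pi([S])\le\sum_S\pi(S)\big(w(A(S))+k(S)\big)+\log4.$$
Combine these bounds, multiply by $\nu(\mathcal S)$, and take the infimum over codes. The result is $\sum_S\nu(S)\hat c(S)\le3nL_n'+3U$.

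For every set $D$ we have $\mathbf Ee^{-nP_n(D)}\le e^{-nP(D)/2}$. Jensen's inequality therefore gives $\mathbf E\hat c(S)\ge c_\pi(S)$, which proves (5.10).

Lemma 6 now provides a nonrandom code, with nonempty words in $\mathcal S$, such that
$$\max_{f\in\mathcal F}\int\min_A\Big\{P(f^u\triangle A)+\frac{w(A)}n\Big\}\,du\le\eta_n^2,$$
where $\eta_n^2=C(\mathbf EL_n+1/n)\to0$.

*The cells.* Let $\mathcal A_n$ consist of the nonempty words with $w(A)\le\eta_nnP(A)$. Because $w\ge1$, for $\eta_n\le\theta$ we have
$$\sum_{\mathcal A_n}e^{-\theta nP(A)}\le\sum_{\mathcal A_n}e^{-\theta w(A)/\eta_n}\le e^{1-\theta/\eta_n}.$$
Thus (3.2) holds. For $f\in\mathcal F$, let $A(u)$ be the best word for $f^u$ under $P$, and set
$$g=\int\operatorname{sgn}(u)\,1_{A(u)}\,1\{A(u)\in\mathcal A_n\}\,du.$$
This has the form required in (d), with $\sum_A|a(A)|\le\int P(A(u))\,du\le B+\eta_n^2$. A discarded word has $P(A)\le w(A)/(n\eta_n)$, so $P|f-g|\le\eta_n^2+\eta_n$.

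For $\delta\in\Delta_n$, let $g_\delta$ be the function built from a nearest member of $\mathcal F$. Then $\sup P|\delta-g_\delta|\to0$. Symmetrization and contraction give
$$\mathbf E\sup P_n|\delta-g_\delta|\le\sup P|\delta-g_\delta|+4\mathbf ER_n+4\mathbf E\sup|P_n^\sigma g_\delta|.$$
The right side tends to zero by (5.1) and (5.9). This proves (d).

### *5.4. Almost Sure Convergence*

We use Talagrand's concentration inequality in the following form (Massart, 2000). If $X=\sup|(P_n-P)f|$ over a pointwise measurable class with $|f|\le b$ and $Pf^2\le v$, then for $s>0$
$$\mathbf P\Big\{|X-\mathbf EX|>\tfrac12\mathbf EX+C\big(\sqrt{vs/n}+bs/n\big)\Big\}\le2e^{-s}.$$
Under (i)–(iii) this applies to $Z_n$ and $W_n$, with $b=H/\alpha_n$ and $v=Bb$. It also applies to $W_n^\sigma$, with the pairs $(\xi_i,\sigma_i)$ as observations. Take $s=2\log n$. By the Borel–Cantelli lemma, each of the three variables almost surely satisfies, for all large $n$,
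$$\tfrac12\mathbf EX-o(1)\le X\le\tfrac32\mathbf EX+o(1), \tag{5.11}$$
with nonrandom $o(1)$ terms. For $Z_n$ and $W_n$, almost sure convergence to zero is therefore equivalent to convergence in mean.

Statement (c) implies that $L_n\to0$ in probability. Conversely, suppose that $L_n\to0$ in probability, and fix $0<\varepsilon\le1/12$. By (5.11), Lemma 5, (5.1) and (5.2), for large $n$,
$$\tfrac13\mathbf EW_n^\sigma-o(1)\le\mathbf E\big[W_n^\sigma1\{L_n\le\varepsilon^2\}\big]\le\tfrac12\varepsilon(B+4\mathbf EW_n^\sigma)+5\varepsilon.$$
Hence $\limsup\mathbf EW_n^\sigma\le(3B+30)\varepsilon$. Letting $\varepsilon\to0$ gives (b), and completes the proof of Theorem 1. ∎
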